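# SHARP SECOND ORDER CRITERIA FOR THE INVEXITY OF VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

26B25, 49J52, 90C26

Let $F$ be a $C^{11}$-map on an open subset of $R^n$ and let $Q$ be a closed convex cone. We study the condition that the Hessian of each normalised Lagrangian $f_y=\langle y,F\rangle$ is locally bounded below by a multiple of $-\omega(\|f_y'\|)$, where $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing. In the class of $Q$-proper maps on connected domains, this condition forces all stationary points of the Lagrangians to be global minimisers exactly when $\int_0^1 s^{n-1}\omega(s)^{-n}ds=\infty$. For polyhedral $Q$ this conclusion is $Q$-invexity. Without properness, and for $n\geqslant2$, the condition forces local invexity exactly when $\omega(s)=O(s)$. The linear condition is necessary and sufficient for local $Q$-invexity with a kernel $x-u+O(\|x-u\|^2)$.

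## 1. INTRODUCTION

Let $U$ be an open subset of $X=R^n$ and let $Q$ be a closed convex cone of $Y=R^k$, with positive polar cone $Q^+$. Let $F:U\to Y$ be a $C^{11}$-map, that is, a map with locally Lipschitz derivative. We call $F$ *$Q$-invex on* $V\subset U$, with *kernel* $\eta:V\times V\to X$, if

$$F(x)-F(u)\in F'(u)\eta(x,u)+Q\qquad(x,u\in V).\tag{1.1}$$

The functions $f_y=\langle y,F\rangle$, $y\in Q^+$, are the *Lagrangians* of $F$. By (1.1), each stationary point of a Lagrangian in $V$ minimises it on $V$. This property yields the converse Kuhn-Tucker theorem and weak Wolfe duality. It is equivalent to invexity when the cones $\Gamma(u)=F'(u)(X)+Q$ are closed, as they are for polyhedral $Q$ (see [**5**]).

Invexity goes back to Hanson [**9**] and Craven [**4**]. Second order tests for it were found by Craven for $C^2$-maps and by Sach and Phuong [**17**] for $C^{11}$-maps. For $C^2$-data, Theorem 3.2 of [**17**] concerns the matrices $f_y''(u)$ with $y\in Q^+\setminus\{0\}$ and $f_y'(u)=0$. Their positive semidefiniteness is necessary for invexity at $u$, and their positive definiteness is sufficient for local invexity at $u$. The gap between the two tests is wide. The function $x^3$ passes the first at every point without being invex, while the convex function $x^4$ fails the second.

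Our purpose is to locate the dividing line between these tests. We do so by limiting the negative curvature of a Lagrangian in terms of its slope:

$$f_y''(x)[v,v]\geqslant-c\,\omega\big(\|f_y'(x)\|\big)\|v\|^2\qquad(y\in Q^+,\ \|y\|=1,\ v\in X).\tag{1.2}$$

Here $c$ is a local constant and $\omega$ is a modulus in the sense of Section 2. For $C^2$-maps, the necessary test holds at every point if and only if (1.2) holds with *some* modulus. The sufficient test implies (1.2) locally with $\omega(s)=s$. We determine which moduli imply invexity. The global and local questions have different answers.

For $Q$-proper maps on connected domains, (1.2) forces the stationary points of all Lagrangians to be global minimisers if and only if

$$\int_0^1\frac{s^{n-1}}{\omega(s)^n}\,ds=\infty.\tag{1.3}$$

(Properness is defined in Section 2. For a real function it means that the sublevel sets are compact.) Thus the answer depends on the number of variables. For $\omega(s)=s\log^{\alpha}(e+1/s)$ with $0\leqslant\alpha\leqslant1$, the criterion is valid exactly when $\alpha\leqslant1/n$. In the scalar case it detects every proper invex $C^{11}$-function on a connected domain, after an increasing change of scale in the values.

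For the local question with $n\geqslant2$, no modulus growing faster than $s$ at the origin will do. The linear condition, however, is both necessary and sufficient for local invexity with a kernel $x-u+O(\|x-u\|^2)$. This requires no strict inequality and no further assumption on $Q$.

For $n=1$, (1.3) is Osgood's uniqueness condition [**13**]. The same integral occurs in the Aleksandrov-Bakelman maximum principle [**7**, Chapters 9 and 10], where the area formula is applied on a set on which the Hessian is semidefinite. Since (1.2) gives no control of the positive eigenvalues, we use a packing argument instead. We know of no earlier invexity criterion of the form (1.2), (1.3).

Section 2 fixes the notation and proves four lemmas. Section 3 contains the global and the local criterion. The examples of Section 4 show that both are sharp. Section 5 characterises proper invex functions and compares our criteria with those of [**17**]. Sufficient conditions of other kinds can be found in [**8**, **10**], constructions of kernels in [**12**], and recent results on the global structure of classes of invex functions in [**2**, **18**].

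## 2. Preliminaries

We write $B(x,\rho)$ for the closed ball with centre $x$ and radius $\rho$. The relation $A\succeq-\alpha I$ means that $A[v,v]\geqslant-\alpha\|v\|^2$ for all $v$. For a real function we always take $Q=R_+$, and we identify its derivative with its gradient. The map $F$ is called *$Q$-proper* if the sets

$$\{x\in U:\operatorname{dist}(-F(x),Q)\leqslant t\}\qquad(t\geqslant0)$$

are compact. This holds if one Lagrangian has compact sublevel sets. For $Q=R^k_+$ it means that the maximum of the components of $F$ has compact sublevel sets.

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(s)/s$ is positive and nonincreasing for $s>0$. The following properties are immediate:

1. $\omega(s)\leqslant\omega(g)+s\,\omega(g)/g$ for $s\geqslant0$ and $g>0$.
2. For $\lambda>0$, both $\omega(\lambda s)$ and $\lambda\omega(s/\lambda)$ are at most $\max\{1,\lambda\}\,\omega(s)$.
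3. $s\leqslant (L/\omega(L))\,\omega(s)$ for $0\leqslant s\leqslant L$.

By Rademacher's theorem, $F''(x)$ exists almost everywhere. We say that $F$ satisfies **condition $(H_\omega)$** if for every compact $D\subset U$ there is $c>0$ such that (1.2) holds for almost all $x\in D$. It is equivalent to require the inequality at all points, for all matrices in the generalised Hessian $\partial^2f_y(x)$ (see [**3**, Proposition 2.6.4]). We use only the almost everywhere form.

If $\Theta$ is a smooth change of variables, then

$$(f\circ\Theta)''[v,v]=f''[\Theta'v,\Theta'v]+\langle f',\Theta''[v,v]\rangle.\tag{2.1}$$

Together with Properties 2 and 3, this shows that $(H_\omega)$ is invariant under diffeomorphisms.

LEMMA 2.1. *Let $A:X\to Y$ be linear, $b\in Y$ and $\rho,\mu\geqslant0$. If $\langle y,b\rangle\geqslant-\rho\|A^Ty\|-\mu\|y\|$ for all $y\in Q^+$, then $\operatorname{dist}(b+Aa,Q)\leqslant\mu$ for some $a\in B(0,\rho)$.*

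PROOF: The set $Q+A(B(0,\rho))+B(0,\mu)$ is closed and convex. The infimum of $\langle y,\cdot\rangle$ on it is $-\rho\|A^Ty\|-\mu\|y\|$ if $y\in Q^+$, and $-\infty$ otherwise. By the separation theorem the set contains $b$. ∎

The next lemma provides one curve along which all the Lagrangians are nearly convex.

LEMMA 2.2. *Let $F$ be a $C^{11}$-map on an open set $V$, and let $c>0$, $\mu\geqslant0$. Suppose that almost everywhere in $V$*

$$f_y''\succeq-\big(c\|f_y'\|+\mu\|y\|\big)I\qquad(y\in Q^+).\tag{2.2}$$

*Let $d=\|x_1-x_0\|\leqslant1/(2c)$ and $B(x_0,2d)\subset V$. Then there is a $C^1$-curve $\gamma:[0,1]\to B(x_0,2d)$ from $x_0$ to $x_1$ such that $\|\gamma'\|\leqslant2d$, $\gamma'$ has Lipschitz constant at most $4cd^2$, and*

$$t\mapsto f_y(\gamma(t))+2\mu d^2\|y\|t^2\quad\text{is convex for every }y\in Q^+.\tag{2.3}$$

PROOF: Let $K$ be the set of $C^1$-curves $[0,1]\to X$ from $x_0$ to $x_1$ whose derivative has Lipschitz constant at most $4cd^2$. It is convex and compact in the $C^1$-norm. For $\gamma\in K$ the mean value of $\gamma'$ is $x_1-x_0$, so

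$$\|\gamma'(t)-(x_1-x_0)\|\leqslant2cd^2\leqslant d.\tag{2.4}$$

Hence $\|\gamma'\|\leqslant2d$, and $\gamma$ stays in $B=B(x_0,2d)$.

Let $L$ be a Lipschitz constant of $F'$ near $B$. For small $\varepsilon>0$, let $F_\varepsilon$ be the convolution of $F$ with a smooth probability density supported in $B(0,\varepsilon)$. If $x\in B$ and $\|z-x\|\leqslant\varepsilon$, then $\|F'(z)-F_\varepsilon'(x)\|\leqslant2L\varepsilon$. Averaging (2.2), we get

$$\langle y,F_\varepsilon''(x)[v,v]\rangle\geqslant-4cd^2\|F_\varepsilon'(x)^Ty\|-4d^2(\mu+2cL\varepsilon)\|y\|$$

for $x\in B$, $\|v\|\leqslant2d$ and $y\in Q^+$. Let $a_\varepsilon(x,v)$ be the minimiser over $a\in B(0,4cd^2)$ of

$$\operatorname{dist}\big(F_\varepsilon''(x)[v,v]+F_\varepsilon'(x)a,\ Q\big)+\varepsilon\|a\|^2.$$

It is unique by strict convexity, and therefore continuous in $(x,v)$. By Lemma 2.1 the minimum is at most $4\mu d^2+O(\varepsilon)$, uniformly in $(x,v)$.

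Assign to $\gamma\in K$ the curve from $x_0$ to $x_1$ with second derivative $a_\varepsilon(\gamma,\gamma')$. This is a continuous map of $K$ into itself. By Schauder's theorem it has a fixed point $\gamma_\varepsilon$. The distance from $(F_\varepsilon\circ\gamma_\varepsilon)''$ to $Q$ is at most $4\mu d^2+O(\varepsilon)$, so

$$\langle y,F_\varepsilon\circ\gamma_\varepsilon\rangle''\geqslant-(4\mu d^2+O(\varepsilon))\|y\|\qquad(y\in Q^+).$$

Any limit point $\gamma\in K$ of the curves $\gamma_\varepsilon$ as $\varepsilon\downarrow0$ satisfies (2.3). ∎

The following estimate is the source of the integral (1.3).

LEMMA 2.3. *Let $\omega$ be a modulus and $r(s)=s/\omega(s)$. Let $f$ be a $C^{11}$-function on a bounded open set $V\subset X$, with $f''\succeq-\omega(\|f'\|)I$ almost everywhere. Let $S\subset V$ be connected, let $u,x\in S$, and suppose that $f\leqslant f(u)$ on $S$. If $g>2\|f'(u)\|$ satisfies*

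$$g\,r(g)\leqslant f(u)-f(x)\qquad\text{and}\qquad B(z,r(g))\subset V\quad(z\in S),\tag{2.5}$$

*then*

$$\int_{2\|f'(u)\|}^{g}\frac{s^{n-1}}{\omega(s)^n}\,ds\leqslant16^n\log8\ \frac{\operatorname{vol}V}{\operatorname{vol}B(0,1)}.\tag{2.6}$$

PROOF: We may suppose that $f(u)=0$. For $j\geqslant0$ put

$$g_j=8^{-j}g,\qquad r_j=r(g_j),\qquad A_j=\{w\in V:f(w)\leqslant-g_jr_j\},\qquad d_j=\operatorname{dist}(\cdot,A_j).$$

The sequence $r_j$ is nonincreasing, and $x\in A_j$ for all $j$.

Let $z\in S$ and $d_j(z)<r_j/2$. Choose $w\in A_j$ with $d=\|w-z\|<r_j/2$. By Property 1, Lemma 2.2 applies to the points $z,w$ with $c=1/r_j$ and $\mu=g_j/r_j$. Since $f(z)\leqslant0$ and $2\mu d^2\leqslant g_jr_j/2$, the resulting curve satisfies

$$f(\gamma(t))\leqslant-tg_jr_j/2,\qquad\|\gamma(t)-z\|\leqslant tr_j\qquad(0\leqslant t\leqslant1).\tag{2.7}$$

For $t=r_{j+1}/(4r_j)$ this gives $\gamma(t)\in A_{j+1}$ and $d_{j+1}(z)\leqslant r_{j+1}/4$. By induction,

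$$\big[z\in S,\ d_j(z)<r_j/2\big]\ \Rightarrow\ d_i(z)\leqslant r_i/4\quad\text{for all }i>j.\tag{2.8}$$

If $z=u$, then letting $t\downarrow0$ in (2.7) gives $g_j\leqslant2\|f'(u)\|$.

Let $J=\{j:g_j>2\|f'(u)\|\}$. For $j\in J$ we have just shown that $d_j(u)\geqslant r_j/2$, while $d_j(x)=0$. Since $S$ is connected, there is $z_j\in S$ with $d_j(z_j)=3r_j/8$. Let $i>j$ be elements of $J$. Then $d_i(z_i)>r_i/4$, so (2.8) gives $d_j(z_i)\geqslant r_j/2$. Consequently

$$\|z_i-z_j\|\geqslant r_j/8\geqslant(r_i+r_j)/16.$$

The balls $B(z_j,r_j/16)$, $j\in J$, thus lie in $V$ and have disjoint interiors. Hence

$$\sum_{j\in J}r_j^n\leqslant16^n\operatorname{vol}V/\operatorname{vol}B(0,1).$$

The intervals $[g_{j+1},g_j]$, $j\in J$, cover $(2\|f'(u)\|,g]$. The integrand of (2.6) equals $r(s)^n/s$, so its integral over $[g_{j+1},g_j]$ is at most $r_j^n\log8$. This proves (2.6). ∎

Our last lemma combines this estimate with the classical mountain pass argument.

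LEMMA 2.4. *Let $\omega$ satisfy (1.3) and let $U$ be connected. If a $C^{11}$-function $f$ on $U$ satisfies $(H_\omega)$ and has compact sublevel sets, then its sublevel sets are connected.*

PROOF: Fix $u,x\in U$ and put $m=\max\{f(u),f(x)\}$. For $t\geqslant m$ let $S_t$ be the component of $\{f\leqslant t\}$ containing $u$. As $U$ is path connected, $x\in S_t$ for large $t$. Let $b$ be the infimum of these $t$. The set $S=\bigcap_{t>b}S_t$ is a nested intersection of compact connected sets, so it is compact and connected. It contains $u$ and $x$, and $f\leqslant b$ on it. It suffices to prove that $b=m$.

Suppose that $b>m$. Then $S$ contains no stationary point $w$ with $f(w)=b$. Otherwise we could apply Lemma 2.3 to the points $w,x$ on a relatively compact neighbourhood of $S$, with $g=1$ and the modulus $c\omega$. For large $c$ all its hypotheses hold, and (2.6) contradicts (1.3).

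Since $f'$ is Lipschitz near $S$, there is $\theta_0>0$ such that

$$f(z-\theta f'(z))\leqslant f(z)-\theta\|f'(z)\|^2/2\qquad(z\in S,\ 0\leqslant\theta\leqslant\theta_0).$$

Take the image of $S$ under $z\mapsto z-\theta_0f'(z)$, together with the segments joining $u$ and $x$ to their images. This is a compact connected set containing $u$ and $x$ on which $f<b$, contrary to the definition of $b$. ∎

## 3. Invexity criteria

In this section $F:U\to Y$ is a $C^{11}$-map, $Q$ is a closed convex cone and $\omega$ is a modulus.

THEOREM 3.1.

*1. Assume that $\omega$ satisfies (1.3), that $U$ is connected, and that $F$ is $Q$-proper and satisfies $(H_\omega)$. Then for every compact $D\subset U$ there is a constant $C$ such that*

$$\int_{\|f_y'(u)\|}^{f_y(u)-f_y(x)}\frac{s^{n-1}}{\omega(s)^n}\,ds\leqslant C\tag{3.1}$$

*for all $u,x\in D$ and all unit vectors $y\in Q^+$ for which the upper limit exceeds the lower one. In particular, every stationary point of every Lagrangian is a global minimiser, and*

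$$F(x)-F(u)\in\overline{\Gamma(u)}\qquad(x,u\in U).\tag{3.2}$$

*If the cones $\Gamma(u)$ are closed, for instance if $Q$ is polyhedral, then $F$ is $Q$-invex on $U$.*

*2. Conversely, if (1.3) fails, there is a $C^\infty$-function on $R^n$ which has compact sublevel sets, satisfies $(H_\omega)$ and is not invex.*

PROOF:

1. *Sufficiency.* The Lagrangians need not have compact sublevel sets, so we first modify them outside $D$. We have

$$\operatorname{dist}(-b,Q)=\max\{\langle y,b\rangle:y\in Q^+,\ \|y\|\leqslant1\}\qquad(b\in Y).$$

A mollification $\psi$ of this function is smooth and convex, differs from it by a bounded amount, and has its gradient in $Q^+$. Thus $p=\psi\circ F$ has compact sublevel sets.

Choose a smooth convex nondecreasing function $\varphi$ which vanishes on $(-\infty,\max_Dp]$ and satisfies

$$\varphi(t)\geqslant t+\max\{\|F(z)\|:p(z)\leqslant t\}$$

for large $t$. Then $\varphi\circ p-\|F\|$ has compact sublevel sets. In particular,

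$$D_1=\{z\in U:\varphi(p(z))-\|F(z)\|\leqslant\max\nolimits_D\|F\|\}$$

is compact.

For a unit vector $y\in Q^+$ put $G=f_y+\varphi\circ p$. Since $G\geqslant\varphi\circ p-\|F\|$, its sublevel sets are compact. Moreover $G=\Psi\circ F$, where $\Psi=\langle y,\cdot\rangle+\varphi\circ\psi$ is smooth and convex with gradient in $Q^+$. At a point $z$ where $F''$ exists, put $\widetilde y=\Psi'(F(z))$. Then

$$G'(z)=f_{\widetilde y}'(z),\qquad G''(z)\succeq f_{\widetilde y}''(z).$$

The vector $\widetilde y$ is locally bounded as a function of $z$. By Property 2, $G$ satisfies $(H_\omega)$, and by Lemma 2.4 its sublevel sets are connected.

Now let $u,x\in D$ and $g=f_y(u)-f_y(x)>\|f_y'(u)\|$. The set $S=\{G\leqslant f_y(u)\}$ is connected, contains $u$ and $x$, and lies in $D_1$. On $S$ we have $f_y\leqslant G\leqslant f_y(u)$.

Fix an open set $V\supset D_1$ with compact closure in $U$, and put $L=1+2\max_D\|F\|$, so that $g\leqslant L$. Choose $c$ so large that (1.2) holds almost everywhere in $V$ and

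$$\frac{L}{c\,\omega(L)}<\min\{1,\operatorname{dist}(D_1,X\setminus V)\}.$$

None of $V,L,c$ depends on $u,x,y$, and (2.5) holds for $f_y$ and the modulus $c\omega$. If $g>2\|f_y'(u)\|$, Lemma 2.3 bounds the part of the integral (3.1) over $s\geqslant2\|f_y'(u)\|$ by a constant independent of $u,x,y$. In all cases the part over $s\leqslant2\|f_y'(u)\|$ is at most $(L/\omega(L))^n\log2$. This proves (3.1).

If $f_y'(u)=0$ and $f_y(x)<f_y(u)$, then (3.1) contradicts (1.3). So stationary points of Lagrangians are global minimisers. The positive polar cone of $\Gamma(u)$ is $\{y\in Q^+:f_y'(u)=0\}$, and (3.2) follows from the bipolar theorem. When the cones $\Gamma(u)$ are closed, (3.2) says that a kernel exists.

2. *Necessity.* The required function is constructed in Example 4.2. ∎

REMARK 3.1. Closedness of $\Gamma(u)$ is not needed for the usual applications. Consider the problem of minimising $f_0(x)$ subject to $-G(x)\in K$, where $K$ is a closed convex cone. Suppose that part 1 applies to $F=(f_0,G)$ and $Q=R_+\times K$. If $\lambda\in K^+$ and $f_0'(u)+G'(u)^T\lambda=0$, then every feasible $x$ satisfies

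$$f_0(x)\geqslant f_0(x)+\langle\lambda,G(x)\rangle\geqslant f_0(u)+\langle\lambda,G(u)\rangle.$$

This is weak Wolfe duality, and it shows that Kuhn-Tucker points are global solutions.

We turn to the local question.

THEOREM 3.2.

*1. The following statements are equivalent.*

*(i) $F$ satisfies $(H_\omega)$ with $\omega(s)=s$.*

*(ii) Each point of $U$ has a neighbourhood $V$ and a constant $\Lambda>0$ such that any $u,x\in V$ are joined by a $C^1$-curve $\gamma:[0,1]\to U$ for which $\gamma'$ has Lipschitz constant at most $\Lambda\|x-u\|^2$ and all the functions $f_y\circ\gamma$, $y\in Q^+$, are convex.*

*(iii) Each point of $U$ has a neighbourhood $V$ and a constant $\Lambda>0$ such that $F$ is $Q$-invex on $V$ with a kernel satisfying*

$$\|\eta(x,u)-(x-u)\|\leqslant\Lambda\|x-u\|^2.\tag{3.3}$$

*(iv) Each point of $U$ has a neighbourhood $V$ such that, for every $a\in V$, the map $x\mapsto(F(x),\|x-a\|^2)$ is $(Q\times R_+)$-invex on $V$ with some kernel.*

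*If $U$ is connected and $F$ is $Q$-proper, they are also equivalent to the following.*

*(v) $F$ is $Q$-invex on $U$, with a kernel which satisfies (3.3) for $x,u$ in any compact subset of $U$, the constant $\Lambda$ depending on that subset.*

*2. If $n\geqslant2$ and $\omega(s)/s\to\infty$ as $s\downarrow0$, there is a $C^\infty$-function on $R^n$ which satisfies $(H_\omega)$ and has a stationary point that is not a local minimiser.*

PROOF:

1. *Sufficiency of* (i). Lemma 2.2 with $\mu=0$ shows that (i) implies (ii).

Assume (ii), with $\gamma(0)=u$ and $\gamma(1)=x$, and put $\eta(x,u)=\gamma'(0)$. Then (3.3) holds, as in (2.4). Convexity gives

$$\langle y,F(x)-F(u)-F'(u)\eta(x,u)\rangle\geqslant0\qquad(y\in Q^+).$$

Since $Q$ is closed and convex, this is (1.1). So (iii) holds.

Assume (iii), and shrink $V$ so that its diameter is at most $1/(2\Lambda)$. For $a,u,x\in V$,

$$2\langle u-a,\eta(x,u)\rangle\leqslant2\langle u-a,x-u\rangle+\|x-u\|^2=\|x-a\|^2-\|u-a\|^2.$$

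Thus (iv) holds with the same kernel.

Now assume (i), with $U$ connected and $F$ $Q$-proper. For $\omega(s)=s$, estimate (3.1) gives

$$f_y(u)-f_y(x)\leqslant e^C\|f_y'(u)\|\qquad(u,x\in D,\ y\in Q^+).$$

By Lemma 2.1 with $\mu=0$, the closed convex set

$$\{\xi\in X:F(x)-F(u)-F'(u)\xi\in Q\}$$

meets $B(0,e^C)$. As $D$ is arbitrary, this set is nonempty for all $x,u\in U$. Let $\eta(x,u)$ be its point nearest to $x-u$. This kernel is bounded on $D\times D$. By Lemma 2.2 and (2.4), it satisfies (3.3) for all sufficiently close $x,u\in D$. These two facts give (v).

2. *Necessity of* (i). Clearly (v) implies (iii), so it remains to deduce (i) from (iv). Let $V$ be as in (iv), let $B(x_0,2\rho)\subset V$, and take $u\in B(x_0,\rho)$ and $y\in Q^+$. Write $f_y'(u)=2\lambda\rho\nu$ with $\lambda\geqslant0$ and $\|\nu\|=1$, and put $a=u+\rho\nu$. Then $u$ is a stationary point of $f_y+\lambda\|\cdot-a\|^2$. By (iv) it minimises this function on $V$, that is,

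$$f_y(x)\geqslant f_y(u)+\langle f_y'(u),x-u\rangle-\frac{\|f_y'(u)\|}{2\rho}\|x-u\|^2\qquad(x\in V).\tag{3.4}$$

If $F''(u)$ exists, Taylor expansion gives $f_y''(u)\succeq-\rho^{-1}\|f_y'(u)\|I$. Covering a compact set by finitely many such balls, we obtain (i).

3. *Sharpness.* The function required in part 2 is constructed in Example 4.1. ∎

REMARK 3.2. That convexity along curves implies invexity is well known [**14**]. Scalar inequalities like (3.4) occur in the theories of $\varphi$-convex and primal lower nice functions [**6**, **15**]. Statement (iv) is in the spirit of Polyak's principle on images of small balls [**16**]. The point of Theorem 3.2 is that a pointwise inequality for the separate Lagrangians produces one curve and one kernel serving all of them. We do not claim that this kernel is continuous.

## 4. EXAMPLES

The first two examples complete the proofs of Theorems 3.2 and 3.1. The third shows that the global criterion covers functions which the linear one does not. The letter $C$ denotes constants which may change from line to line.

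The first two examples are built from a valley lying between ridges. Choose a smooth function $\beta$ on $[0,\infty)$ which equals $\rho^2-1/4$ for $\rho\leqslant3/4$, is positive on $(1/2,1)$, vanishes on $[1,\infty)$ and is convex near $1$. Put

$$P(\zeta)=\beta(\|\zeta\|),\qquad E(t,\zeta)=e^{-t}P(\zeta)\qquad(t\in R,\ \zeta\in R^{n-1}).$$

For $n=1$ the variable $\zeta$ is absent and $P=-1/4$.

Near the unit sphere, each eigenvalue of $P''$ is either $\beta''\geqslant0$ or $\beta'/\|\zeta\|$. In the open unit ball, $|P|+\|P'\|$ has no zero. Hence $P''\succeq-C(|P|+\|P'\|)I$ everywhere. Since $\|E'\|=e^{-t}(P^2+\|P'\|^2)^{1/2}$, it follows that

$$E''\succeq-C\|E'\|I\quad\text{on }R^n.\tag{4.1}$$

EXAMPLE 4.1. Let $n\geqslant2$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. Fix a unit vector $\nu\in R^{n-1}$ and put

$$E_j(t,z)=\varepsilon_jE(4^jt,\ 4^jz-2\nu)\qquad(j\geqslant1).$$

The supports of these functions lie in the disjoint sets $\{4^{-j}\leqslant\|z\|\leqslant3\cdot4^{-j}\}$. By (4.1), $E_j''\succeq-C4^j\|E_j'\|I$. Choose $\varepsilon_j>0$ so small that, on $B(0,j)$, the derivatives of $E_j$ of order at most $j$ are bounded by $2^{-j}$ and $4^j\|E_j'\|\leqslant\omega(\|E_j'\|)$.

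Then $f=\sum_jE_j$ is smooth, and it vanishes with all its derivatives outside the union of the supports. It satisfies $(H_\omega)$: on $B(0,l)$, use the choice of $\varepsilon_j$ for $j\geqslant l$ and Property 3 for the finitely many other terms. Finally, $f(0)=0$ and $f'(0)=0$, while $f(0,2\cdot4^{-j}\nu)=-\varepsilon_j/4<0$. So the origin is not a local minimiser. The example also shows that properness cannot be omitted from Theorem 3.1.

EXAMPLE 4.2. Let $n\geqslant1$ and suppose that (1.3) fails. We coil a single infinite valley into a bounded region. Spiral valleys are familiar from examples of nonconvergent gradient trajectories (see [**1**]). Here the width of the valley must be matched to $\omega$.

*Step 1: a straight valley with a pole at one end.* Put $q(t)=t^{-1}e^{-1/(1-t)}$ for $0<t<1$ and $q(t)=0$ for $t\geqslant1$. Let

$$w(t)=\int_t^\infty e^{-s}q(s)\,ds,\qquad H(t,\zeta)=w(t)+E(t,\zeta)\qquad(t>0).$$

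The function $w$ is smooth and convex, vanishes for $t\geqslant1$, and tends to $\infty$ as $t\downarrow0$.

Fix $\delta\in(0,1)$. We claim that $H''\succeq-C\|H'\|I$ for $t\geqslant\delta$. We have $H''\succeq E''$ and $\partial H/\partial t=-e^{-t}(q+P)$. Where $t\geqslant1$ or $P\geqslant0$, it follows that $\|H'\|\geqslant\|E'\|$, and (4.1) applies. The remaining points lie in the compact set $[\delta,1]\times B(0,1/2)$. A stationary point in this set has $\zeta=0$ and $q(t)=1/4$. The Hessian there is $e^{-t}\operatorname{diag}(-q'(t),2,\dots,2)$, which is positive definite. The claim follows by compactness.

For $\xi=(\tau,z)\in R\times R^{n-1}$, $\xi\neq0$, put $t=\|\xi\|$, $\zeta=(1+2/t)z$ and

$$h(\xi)=\begin{cases}H(t,\zeta)&\text{if }\tau>0,\\ w(t)&\text{if }\tau\leqslant0.\end{cases}$$

On the hyperplane $\tau=0$ we have $\|\zeta\|=t+2>1$, so $h$ is smooth on $R^n\setminus\{0\}$. It vanishes outside $\{\tau\geqslant-1,\ \|z\|\leqslant1\}$, tends to $\infty$ at the origin, and is negative at $(1,0)$.

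On the set $\{\tau>0,\ t\geqslant\delta,\ \|\zeta\|\leqslant1\}$ we have $\|z\|\leqslant\min\{1,t/2\}$. There the map $\xi\mapsto(t,\zeta)$ has bounded derivatives of each positive order, and its Jacobian matrix has bounded inverse. Near any other point with $t\geqslant\delta$ we have $h=w(\|\xi\|)$, and each eigenvalue of $h''$ is $w''\geqslant0$ or $w'/t$. Using (2.1) we obtain

$$h''\succeq-C_\delta\|h'\|I\quad\text{for }\|\xi\|\geqslant\delta.\tag{4.2}$$

Also, $h$ and each of its derivatives are $O(e^{-\tau})$ as $\tau\to\infty$.

*Step 2: the width.* The function $r_0(\tau)=e^{-\tau/2}/\omega(e^{-\tau/2})$ is nonincreasing, and

$$\int_0^\infty r_0^n\,d\tau=2\int_0^1s^{n-1}\omega(s)^{-n}ds<\infty.$$

For $m\geqslant0$ let $\ell_m$ be the length of the interval $\{\tau\geqslant0:r_0(\tau)>2^{-m-1}\}$. The sequence $\ell_m$ is nondecreasing, and $\sum_m\ell_m2^{-mn}\leqslant2^{n+1}\int_0^\infty r_0^n<\infty$. For a constant $K\geqslant1$ put $\tau_m=\ell_m+K2^{m(n-1/2)}$. Then

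$$\sum_m\tau_{m+1}2^{-mn}<\infty,\qquad\tau_m\geqslant2^{m/2},\qquad\tau_{m+1}-\tau_m\geqslant(\sqrt2-1)K2^{m(n-1/2)}.$$

Fix a smooth nonincreasing function $\theta$ on $[0,1]$, equal to $1$ near $0$ and to $1/2$ near $1$. Define $r=1$ on $(-\infty,\tau_0]$ and

$$r(\tau)=2^{-m}\,\theta\Big(\frac{\tau-\tau_m}{\tau_{m+1}-\tau_m}\Big)\qquad(\tau_m\leqslant\tau\leqslant\tau_{m+1}).$$

This function is smooth and nonincreasing, $0<r\leqslant1$, and each of its derivatives is $O(r)$. If $K$ is large enough, the estimates for $\tau_m$ give

$$\int_0^\infty r^n\,d\tau<\infty,\qquad|r'|\leqslant r^n/2,\qquad r(\tau)\geqslant\max\{r_0(\tau),\tau^{-2}/2\}\quad(\tau\geqslant\tau_0).\tag{4.3}$$

*Step 3: the coil.* Let $W=(R/4\mathbb Z)^{n-1}\times R$ and $Z=\{(\tau,z):\tau>-2,\ \|z\|<2\}$. Define $T:Z\to W$ by

$$T(\tau,z)=\Big(\int_0^\tau r,\ \int_0^\tau r^2,\ \dots,\ \int_0^\tau r^n\Big)+\frac{r(\tau)}{10}\,(0,z).$$

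By (4.3), $T(Z)$ is relatively compact in $W$.

We show that $T$ is injective. This is clear for $n=1$, and for two points with the same $\tau$. Suppose that $n\geqslant2$ and $T(\tau,z)=T(\tau',z')$ with $\tau<\tau'$. Put $\Delta_i=\int_\tau^{\tau'}r^i$. Comparison of the first coordinates gives $\Delta_1\geqslant4$.

Let $i\leqslant n-1$ be the largest index with $\Delta_i>1$, and choose $\tau''\in(\tau,\tau')$ with $\int_\tau^{\tau''}r^i=1$. Since $|r'|/r\leqslant r^{n-1}/2\leqslant r^i/2$, we have $r(\tau'')\geqslant e^{-1/2}r(\tau)$. Hence

$$\Delta_{i+1}\geqslant r(\tau'')\geqslant r(\tau)/2.$$

The $(i+1)$th coordinates of the two images differ by $\Delta_{i+1}$ plus a term of absolute value less than $2r(\tau)/5$. This difference is positive. If $i+1<n$, it is also less than $4$, because $\Delta_{i+1}\leqslant1$. So the images are distinct in $W$, a contradiction.

The matrix $T'/r(\tau)$ is triangular, with bounded entries and diagonal $(1,1/10,\dots,1/10)$. Each derivative of $T$ of positive order is $O(r)$. Therefore $T$ is a diffeomorphism onto an open subset of $W$, and the derivatives of $T^{-1}$ of order $l\geqslant1$ at $T(\tau,z)$ are $O(r(\tau)^{-l})$.

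*Step 4: the function.* Define $f$ on $W\setminus\{T(0)\}$ by $f=h\circ T^{-1}$ on $T(Z\setminus\{0\})$ and $f=0$ outside $T(Z)$.

Decompose $h$ by a smooth partition of unity in $\tau$ consisting of integer translates of one function. For large $j$, the $j$th piece gives a smooth compactly supported function on $W$. By (4.3), its derivatives of order $l$ are $O(j^{2l}e^{-j})$. Summing, we see that $f$ is smooth and that all its derivatives vanish outside $T(Z)$.

At a point $T(\xi)$ with $\|\xi\|\geqslant\delta$ we have $\|h'\|\leqslant Cr\|f'\|$. By (2.1) and (4.2),

$$f''\succeq-C_\delta\,r^{-2}\|h'\|I\succeq-C_\delta'\,r^{-1}\|f'\|I.$$

For large $\tau$ we have $\|f'\|\leqslant C\tau^2e^{-\tau}\leqslant e^{-\tau/2}$. Property 3 and (4.3) then give

$$\|f'\|\leqslant r_0(\tau)\,\omega(\|f'\|)\leqslant r(\tau)\,\omega(\|f'\|).$$

For bounded $\tau$ and $\|\xi\|\geqslant\delta$, both $1/r$ and $\|f'\|$ are bounded, so $r^{-1}\|f'\|\leqslant C\omega(\|f'\|)$ by Property 3. Thus $f$ satisfies $(H_\omega)$ on $W\setminus\{T(0)\}$.

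Finally, $W$ is diffeomorphic to an open subset of $R^n$. This follows by induction on $n$, since $(R/4\mathbb Z)\times R$ is diffeomorphic to $R^2\setminus\{0\}$. Regard $W$ as an open subset of the sphere $S^n$. As $f$ vanishes outside a compact subset of $W$, it extends smoothly by zero to $S^n\setminus\{T(0)\}$, which we identify with $R^n$ by stereographic projection.

The resulting $C^\infty$-function on $R^n$ satisfies $(H_\omega)$, by invariance under diffeomorphisms, and it tends to $\infty$ at infinity. It vanishes on a nonempty open set and takes negative values. So it is not invex.

EXAMPLE 4.3. Let $n=2$ and $\omega(s)=s\log^{1/2}(e+1/s)$, so that (1.3) holds. Put

$$g(x)=x_1^2x_2^2+\big(\max\{\|x\|^2-1,0\}\big)^2,\qquad f(x)=\int_0^{g(x)}e^{-1/t^2}dt.$$

Since $\langle x,g'(x)\rangle\geqslant4g(x)$, we have $g\leqslant C\|g'\|$ on any compact set. Almost everywhere on the part of that set where $g>0$,

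$$f''\succeq-Ce^{-1/g^2}I,\qquad\|f'\|=e^{-1/g^2}\|g'\|,\qquad1/g\leqslant C\log^{1/2}(e+1/\|f'\|).$$

Hence $f''\succeq-C\omega(\|f'\|)I$ there, and $f''=0$ almost everywhere on $\{g=0\}$. So Theorem 3.1 applies to $f$.

The set of minimisers of $f$ is the cross $\{x_1x_2=0,\ \|x\|\leqslant1\}$. It is not homeomorphic to a convex set, so no change of variables makes $f$ convex. A curve from $(t,0)$ to $(0,t)$ along which $f$ is convex must stay in the cross and so pass through the origin. It cannot lie within $O(t^2)$ of its chord as $t\downarrow0$. Thus $f$ fails statement (ii) of Theorem 3.2, and with it the linear condition.

## 5. OTHER INVEXITY CRITERIA

The change of scale used in Example 4.3 works for every invex $C^{11}$-function with compact sublevel sets on a connected domain. This turns Theorem 3.1 into a characterisation of such functions. In contrast, a quasiconvex function cannot always be made convex by a change of scale (see [**11**]).

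THEOREM 5.1. *Let $U$ be connected, and let $f$ be a $C^{11}$-function on $U$ with compact sublevel sets and minimum value $m$. Let the modulus $\omega$ satisfy (1.3) and $\omega(s)/s\to\infty$ as $s\downarrow0$; for instance, let $\omega(s)=s\log^{1/n}(e+1/s)$. Then $f$ is invex on $U$ if and only if there is a convex $C^\infty$-function $\varphi:R\to R$, with $\varphi'>0$ on $(m,\infty)$, such that $\varphi\circ f$ satisfies $(H_\omega)$.*

PROOF:

1. *Sufficiency.* The function $\varphi$ is strictly increasing and unbounded on $[m,\infty)$. So $\varphi\circ f$ has compact sublevel sets and the same minimisers as $f$. A stationary point of $f$ is stationary for $\varphi\circ f$, and hence is a global minimiser by Theorem 3.1.

2. *Necessity.* We may suppose that $m=0$. Let $L\geqslant1$ bound $\|f'\|$, and $\|f''\|$ where it exists, on $\{f\leqslant1\}$. By invexity and compactness, for each $j\geqslant0$ there is $b_j>0$ with $\|f'\|\geqslant b_j$ on $\{2^{-j-1}\leqslant f\leqslant2^{-j}\}$. Choose $\varepsilon_j>0$ such that $\omega(s)\geqslant s/b_j$ for $s\leqslant L\varepsilon_j$.

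Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(t)=\sum_{i\geqslant0}\delta_i\chi(2^it).$$

Here the numbers $\delta_i>0$ decrease so fast that $\varphi$ is smooth and $\varphi'(2^{-j})=\sum_{i\geqslant j}\delta_i\leqslant\varepsilon_j$ for all $j$. Then $\varphi$ is convex, and $\varphi'>0$ on $(0,\infty)$.

Put $G=\varphi\circ f$. Almost everywhere on $\{f\leqslant1\}$ we have $G''\succeq-L\varphi'(f)I$. Where $2^{-j-1}\leqslant f\leqslant2^{-j}$ we have $\|G'\|\leqslant L\varepsilon_j$, and therefore

$$\omega(\|G'\|)\geqslant\|G'\|/b_j\geqslant\varphi'(f).$$

Where $f=0$ we have $\varphi'(f)=0$. Thus $G$ satisfies (1.2) almost everywhere on $\{f\leqslant1\}$. On a compact subset of $\{f\geqslant1\}$, the Hessian $G''$ is bounded and $\|G'\|$ is bounded away from zero. Hence $G$ satisfies $(H_\omega)$. ∎

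REMARK 5.1. Theorem 5.1 fails for $\omega(s)=s$, because a change of scale does not alter the cross of Example 4.3. By Example 4.2 it also fails for every modulus violating (1.3).

The change of scale cannot be omitted. The invex function $\int_0^{|x|}t^2(2+\sin t^{-1})\,dt$, considered in [**17**, Example 4.2], satisfies no condition $(H_\omega)$. Indeed, along $x=1/(2\pi j)$ its first derivative tends to $0$ and its second derivative tends to $-1$.

REMARK 5.2. For a $C^2$-map, the necessary condition of [**17**, Theorem 3.2], imposed at all points, says that $f_y''(x)\succeq0$ whenever $y\in Q^+$ and $f_y'(x)=0$. It follows from any condition $(H_\omega)$.

Conversely, assume it, and let $D_l$ $(l\geqslant1)$ be compact sets whose interiors increase to $U$. Consider the supremum of $\max\{0,-f_y''(x)[v,v]\}$ over $x\in D_l$ and unit vectors $v\in X$, $y\in Q^+$ with $\|f_y'(x)\|\leqslant s$. It is a bounded function of $s$, and by compactness it tends to $0$ as $s\downarrow0$. So it is majorised by a concave modulus $\omega_l$. Then $F$ satisfies $(H_\omega)$ with $\omega=\sum_l2^{-l}\omega_l/\omega_l(1)$.

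REMARK 5.3. The sufficient condition of [**17**, Theorem 3.2] at $x_0$ requires that $\sum_iy_iM_i$ be positive definite whenever $y\in Q^+$ is a unit vector with $f_y'(x_0)=0$ and each $M_i$ lies in the generalised Hessian of the $i$th component of $F$ at $x_0$.

This implies statement (i) of Theorem 3.2 near $x_0$. Otherwise there would be points $x_j\to x_0$ at which $F''$ exists, and unit vectors $y^j\in Q^+$, $v_j\in X$, with

$$f_{y^j}''(x_j)[v_j,v_j]<-j\,\|f_{y^j}'(x_j)\|.$$

The Hessians are bounded. Passing to a subsequence, we would obtain limits $y$, $v$, $M_i$ with $f_y'(x_0)=0$ and $\sum_iy_iM_i[v,v]\leqslant0$, a contradiction.

For closed $Q$, Theorem 3.2 therefore contains this criterion of Sach and Phuong. It also strengthens their conclusion from invexity at $x_0$ to invexity at every point of a neighbourhood, with a kernel satisfying (3.3). If their condition holds throughout a connected domain and $F$ is $Q$-proper, then $F$ is $Q$-invex on the whole domain.

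## REFERENCES

[1] P.-A. Absil, R. Mahony and B. Andrews, 'Convergence of the iterates of descent methods for analytic cost functions', *SIAM J. Optim.* **16** (2005), 531–547.

[2] N. Boumal, C. Criscitiello and Q. Rebjock, 'Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares', arXiv:2604.07972 (2026).

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[4] B.D. Craven, 'Invex functions and constrained local minima', *Bull. Austral. Math. Soc.* **24** (1981), 357–366.

[5] B.D. Craven and B.M. Glover, 'Invex functions and duality', *J. Austral. Math. Soc. Ser. A* **39** (1985), 1–20.

[6] M. Degiovanni, A. Marino and M. Tosques, 'Evolution equations with lack of convexity', *Nonlinear Anal.* **9** (1985), 1401–1443.

[7] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition (Springer, Berlin, 1983).

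[8] N.X. Ha and D.V. Luu, 'Sufficient conditions for invexity', *Bull. Austral. Math. Soc.* **68** (2003), 113–125.

[9] M.A. Hanson, 'On sufficiency of the Kuhn-Tucker conditions', *J. Math. Anal. Appl.* **80** (1981), 545–550.

[10] M.A. Hanson and N.G. Rueda, 'A sufficient condition for invexity', *J. Math. Anal. Appl.* **138** (1989), 193–198.

[11] Y. Kannai, 'Concavifiability and constructions of concave utility functions', *J. Math. Econom.* **4** (1977), 1–56.

[12] A. Nishioka, 'Revisiting invex functions: explicit kernel constructions and characterizations', arXiv:2510.05523 (2025).

[13] W.F. Osgood, 'Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung', *Monatsh. Math. Phys.* **9** (1898), 331–345.

[14] R. Pini, 'Convexity along curves and invexity', *Optimization* **29** (1994), 301–309.

[15] R.A. Poliquin, 'Integration of subdifferentials of nonconvex functions', *Nonlinear Anal.* **17** (1991), 385–398.

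[16] B.T. Polyak, 'Convexity of nonlinear image of a small ball with applications to optimization', *Set-Valued Anal.* **9** (2001), 159–168.

[17] P.H. Sach and T.D. Phuong, 'Invexity criteria for a class of vector-valued functions', *Bull. Austral. Math. Soc.* **51** (1995), 249–262.

[18] V. Thoma, Z. Shen and N. He, 'On the connectedness of sublevel sets in invex optimization', arXiv:2604.12045 (2026).
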